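# Dynamic Factor Models with Many Shocks: The Price of One-Sidedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forni, Hallin, Lippi and Zaffaroni estimate the shocks of a Generalized Dynamic Factor Model by one-sided filters, the number $q$ of shocks being fixed. This paper determines the cost of one-sidedness when $q$ is unrestricted. Suppose that the idiosyncratic spectral density is at most the identity and that, on the whole unit disc, the loading matrix has smallest singular value at least $\sqrt\lambda$ and derivative of norm at most $\kappa\sqrt\lambda$. Two-sided filters then recover each shock with mean square error at most $1/\lambda$. We prove that the worst-case error of the best one-sided estimator with known parameters is, up to absolute constants,
$$\min\Big\{1,\ \frac{e^{\kappa^2}-1}{\kappa^2\lambda}\Big\}.$$
The upper bound requires neither rationality nor genericity. The lower bound is attained by first-order moving averages with about $2\kappa^2$ shocks. In the same class, the worst-case strength $\lambda$ at which the spectral density approximately determines the impulse responses is $e^{\kappa^2/2}$, up to powers of $\kappa$. Lastly, in the $q$-shock version of those authors' autoregressive simulation design, a one-sided filter has error $O(1/n)$ with high probability once the number $n$ of series exceeds a multiple of $q$. The population version of their blockwise estimator, instead, becomes uncorrelated with the shocks as $q\to\infty$ if $2q(q+1)\le n\le e^{0.18q^2}$.

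JEL subject classification: C32, C38.

Key words and phrases: Generalized dynamic factor models. One-sided filters. Lower bounds. Fundamentalness. Matrix corona problem.

## 1 Introduction

This paper establishes limits to the one-sided estimation theory of Forni, Hallin, Lippi and Zaffaroni (2014), henceforth FHLZ. The setting is the Generalized Dynamic Factor Model of Forni *et al.* (2000). An $n$-dimensional vector is observed,
$$x_t=\chi_t+\xi_t=B(L)u_t+\xi_t,\qquad B(z)=\sum_{k\ge0}B_kz^k,\tag{1.1}$$
where $u_t$ is a $q$-dimensional orthonormal white noise and $\xi_t$ is idiosyncratic.

FHLZ take the entries of $B$ to be rational, with numerator and denominator degrees $s_1$ and $s_2$. By results of Anderson and Deistler (2008) and Forni *et al.* (2015), a generic block of $q+1$ common components then satisfies
$$A^\ell(L)\chi^\ell_t=R^\ell u_t,\qquad A^\ell(0)=I,\qquad \deg A^\ell\le S=qs_1+q^2s_2.\tag{1.2}$$
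They filter the data block by block and extract $q$ principal components. The resulting filter is one-sided, and the cross-sectional part of its error is $O_{\rm P}(n^{-1/2})$, as for a two-sided filter. Since the blocks are small, the method also escapes the curse of dimensionality in $n$.

The constant in that rate depends on $q$ and on a lower bound for a determinant attached to each block (their Assumption 7). One might hope to replace both by a moderate function of the conditioning of the panel. We find the best such function, and it grows very fast. Let $\sqrt\lambda$ be a lower bound for the singular values of $B(z)$ on the unit disc, and $\kappa\sqrt\lambda$ an upper bound for the norm of its derivative. Put
$$\Lambda_q(\kappa)=\sum_{j=1}^q\frac{\kappa^{2(j-1)}}{j!},\qquad \Lambda(\kappa)=\lim_{q\to\infty}\Lambda_q(\kappa)=\frac{e^{\kappa^2}-1}{\kappa^2}.\tag{1.3}$$
With the idiosyncratic spectral density bounded by the identity, our results are as follows.

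(i) The worst-case mean square error of real-time recovery of a shock lies between $1/3$ and $4$ times $\min\{1,\Lambda(\kappa)/\lambda\}$ (Proposition 4). For each given $q$, the lower bound holds with $\Lambda_q$ in place of $\Lambda$. It applies to every estimator and is approached by models fulfilling the assumptions of FHLZ (Proposition 3).

(ii) The spectral density of the data determines the impulse responses up to a rotation and a relative error $10\sqrt{\Lambda(\kappa)}/\lambda$. For large $\kappa$ and $\lambda\le c\sqrt{\Lambda(\kappa)}/\kappa$, two observationally equivalent models can have entirely different impact responses (Propositions 5 and 6).

(iii) In Model I of FHLZ with $q$ shocks, $\kappa$ is bounded with high probability once $n\ge Cq$, so one-sidedness costs only a constant factor. Nevertheless the filters (1.2) multiply the idiosyncratic variance, in some direction, by at least $e^{0.18q^2}$ with probability tending to one (Propositions 7 and 8).

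Thus the blockwise method can be improved enormously in its own simulation design, while no method avoids an exponential loss in the worst case. Neither fact contradicts FHLZ, whose asymptotics hold $q$ and the model fixed.

Later work on these models also keeps $q$ fixed. Barigozzi, Hallin, Luciani and Zaffaroni (2024) develop inference. Barigozzi, Cho and Owens (2024) note that singular Yule-Walker estimates can become unstable as the order grows. Gersing (2025) obtains one-sided representations without rationality, under a uniform minimum-phase condition on blocks.

Mathematically, the closest work concerns the corona problem, that is, the existence of bounded causal left inverses. Treil (2004) gives $(q+1)\times q$ examples whose left inverses are exponentially large in $q$, under a bound on the function rather than on its derivative. Theorem 0.6 of Treil and Wick (2009) applies to our class and gives a variance factor of order $\kappa^4e^{2\kappa^2}$ for large $\kappa$. Our upper bound uses the duality method of Treil and Wick (2005), which goes back to Hörmander and Wolff and already yields the right exponential dependence on a subharmonic weight. What we add is the exact order $e^{\kappa^2}/\kappa^2$ and an example attaining it.

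The example is a chain, as are the hard linear systems of Tsiamis and Pappas (2021). Their chains have equal weights, and their distance to degeneracy is inversely proportional to their length $q$. We use the weights of the creation operator of the harmonic oscillator, which raise the relative distance to order $q^{-1/2}$.

Section 2 states the assumptions. Section 3 contains the bounds for shocks and impulse responses, and Section 4 examines blockwise filters. Section 5 concludes. The longer arguments are deferred to the Appendix.

## 2 Assumptions

### 2.1 The class of models

A prime denotes transposition, a star conjugate transposition, and a dot the derivative in $z$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. An unadorned $\int$ is the average over the unit circle, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the corresponding function norms. $H^2$ is the space of one-sided square-summable filters. Spectral densities are normalized so that orthonormal white noise has density $I$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

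**Assumption 1** *The process $\xi_t$ is zero-mean, stationary and orthogonal to $u_t$ at all leads and lags. Its spectral density satisfies $\Sigma^\xi\le I_n$.*

**Assumption 2** *The coefficients $B_k$ are real and, for all $|z|<1$,*
$$B(z)^*B(z)\ge\lambda I_q,\qquad \|\dot B(z)\|\le\kappa\sqrt\lambda.\tag{2.1}$$

For $\lambda,\kappa>0$, denote by $\mathcal M(\lambda,\kappa)$ the class of models (1.1), with arbitrary $n$ and $q$, that fulfill both assumptions. In this class $B$ extends continuously to the closed disc. The first inequality in (2.1) makes the shocks fundamental with a margin: a causal perturbation of sup norm less than $\sqrt\lambda$ cannot create a zero in the disc.

**Proposition 1** *Consider an infinite panel fulfilling Assumptions 1 through 7 of FHLZ. After a fixed rescaling, there are $c_0,\kappa>0$, depending on the panel, such that its first $n$ series form a model in $\mathcal M(c_0n,\kappa)$ for all large $n$.*

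PROOF. Their Proposition 1(i) bounds $\Sigma^\xi$. For $n$ a multiple of $q+1$, (1.2) gives $A(z)B(z)=R$ with $A$ block-diagonal. Their Assumptions 2 and 7 bound $\|A\|_\infty$ uniformly in $n$ (see the proof of their Proposition 4), and the maximum principle extends the bound to the disc. By their Assumption 6, the least eigenvalue of $R'R$ grows linearly in $n$. Hence so does that of $B(z)^*B(z)$, uniformly in $z$, and adding rows preserves this property. Lastly, their Assumption 2 bounds the entries of $\dot B$, so that $\|\dot B\|_\infty=O(\sqrt n)$. □

### 2.2 One-sided and two-sided errors

Set $B^\dagger=(B^*B)^{-1}B^*$ and $\Pi=I-BB^\dagger$. The two-sided filter $B^\dagger$ has norm at most $\lambda^{-1/2}$. It therefore recovers $y'u_t$, for any unit vector $y$, with mean square error at most $1/\lambda$, whatever $\kappa$ is.

The real-time error of a model is
$$\mathcal R=\max_{y\in\mathbb R^q,\ |y|=1}\mathrm E\big(y'u_t-\mathrm E[y'u_t\mid x_s,\ s\le t]\big)^2.\tag{2.2}$$
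It is invariant under rotation of the shocks. Because it grants knowledge of the parameters and of the infinite past, it bounds from below the error of every estimator at the end of a sample of any length.

## 3 Estimation: upper and lower bounds

### 3.1 A one-sided filter

**Proposition 2** *Under Assumption 2, there is a bounded one-sided $q\times n$ filter $G$, with real coefficients, such that*
$$GB=I_q,\qquad \|G\|_\infty^2\le4\Lambda(\kappa)/\lambda.$$

See Appendix A for the proof.

### 3.2 Estimation of $u_t$

Consider a block of $q+1$ series, numbered $j=0,1,\dots,q$, with common components
$$\sqrt j\,u_{jt}-\kappa\,u_{j+1,t-1},\qquad u_{0t}=u_{q+1,t}=0.\tag{3.1}$$
Call $F(z)$ its $(q+1)\times q$ transfer function. The *chain model* stacks $m$ copies of $aF$, where $ma^2=\lambda$. Its shocks and idiosyncratic components are independent standard normal variables. The choice $a^2=1/(q+\kappa^2)$ makes every common variance at most one, and then $n=(q+1)(q+\kappa^2)\lambda$.

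**Proposition 3** *Let $q\ge1$ and $\kappa,a>0$.*

*(i) The chain model belongs to $\mathcal M(\lambda,\kappa)$.*

*(ii) Its real-time error satisfies*
$$\mathcal R\ge\frac1{2+\lambda/\Lambda_q(\kappa)}.\tag{3.2}$$

*(iii) For every $\epsilon>0$ there is an infinite panel fulfilling Assumptions 1 through 8 of FHLZ, with $s_1=1$ and $s_2=0$, that has the following property. For every $m$, the loadings of its first $m(q+1)$ series and their derivative are within $\epsilon$, in $\|\cdot\|_\infty$, of those of the chain model, and (3.2) holds with the right-hand side divided by $(1+\epsilon)^2$.*

PROOF. Clearly $\|\dot F\|=\kappa$. For $y\in\mathbb C^q$, put $y_0=y_{q+1}=0$ and $\zeta=\kappa z$. Expanding the squares gives
$$|F(z)y|^2=\sum_{j=0}^q\big|\sqrt j\,y_j-\zeta y_{j+1}\big|^2=|y|^2+\sum_{j=1}^q\big|\sqrt j\,y_{j+1}-\bar\zeta y_j\big|^2.\tag{3.3}$$
This is the canonical commutation relation. It shows that $F^*F\ge I$ for all $z$, which proves (i).

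Regarding (ii), series $j$ at time $s$ involves only shocks $u_{ls'}$ with $l+s'=j+s$. The variables therefore split into independent groups. The shocks in the group of $u_{1t}$ are
$$w_j=u_{j,t+1-j},\qquad j=1,\dots,q.$$
The member of this group from series $0$ measures $-\kappa w_1$, but it is dated $t+1$ and is not yet available. The other members measure $Jw$, where $J$ is the $q\times q$ bidiagonal matrix with $J_{jj}=\sqrt j$ and $J_{j,j+1}=-\kappa$. Hence the conditional covariance of $w$, given $x_s$, $s\le t$, is $(I+\lambda J'J)^{-1}$. By the Cauchy-Schwarz inequality, for every $v\ne0$,
$$\mathcal R\ge e_1'(I+\lambda J'J)^{-1}e_1\ge\frac{v_1^2}{|v|^2+\lambda|Jv|^2}.\tag{3.4}$$

Let $\omega_j=\kappa^{j-1}/\sqrt{j!}$. Then $\omega'J=e_1'$ and $|\omega|^2=\Lambda_q$. Choose $v=J^{-1}\omega/\Lambda_q$, so that $v_1=1$ and $|Jv|^2=1/\Lambda_q$. The vector $F(1)(v-e_1)$ consists of a zero followed by $Jv-e_1$. Thus (3.3) gives
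$$|v-e_1|^2\le|\omega/\Lambda_q-e_1|^2=1-1/\Lambda_q.$$
In conclusion,
$$v_1=1,\qquad |v|^2\le2,\qquad |Jv|^2=1/\Lambda_q,\tag{3.5}$$
and (3.2) follows from (3.4). Statement (iii) is proved in Appendix B. □

The effect is visible with few shocks. Take $q=6$, $\kappa=5$ and $a=1$, so that $\Lambda_q>17{,}587$. With $700$ series the two-sided error is at most $0.01$, while the real-time error exceeds $0.49$. Reducing the latter to $0.01$ requires more than twelve million series.

We can now state the main result.

**Proposition 4** *For all $\lambda,\kappa>0$,*
$$\frac13\min\Big\{1,\frac{\Lambda(\kappa)}\lambda\Big\}\ \le\ \sup_{\mathcal M(\lambda,\kappa)}\mathcal R\ \le\ 4\min\Big\{1,\frac{\Lambda(\kappa)}\lambda\Big\}.$$
*For any given $q\ge2\kappa^2$, the chain model attains the lower bound with $1/6$ in place of $1/3$.*

PROOF. We have $G(L)x_t=u_t+G(L)\xi_t$. Proposition 2 and Assumption 1 give $\mathcal R\le4\Lambda/\lambda$, and trivially $\mathcal R\le1$. The right-hand side of (3.2) is at least $\frac13\min\{1,\Lambda_q/\lambda\}$, and $\Lambda_q\uparrow\Lambda$. If $q\ge2\kappa^2$, each term of the series (1.3) after the $q$-th is at most half its predecessor, so that $\Lambda\le2\Lambda_q$. □

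### 3.3 Estimation of the impulse responses

The filter $G$ depends on $B$, whereas second moments reveal only $BB^*+\Sigma^\xi$. The next result controls the consequences. Let $\Gamma=\int BB^*$ be the covariance matrix of $\chi_t$.

**Proposition 5** *Let $B$ and $\tilde B$ be $n\times q$ and fulfill Assumption 2 with the same $\lambda$ and $\kappa$. Suppose that $\|\tilde B\tilde B^*-BB^*\|_\infty\le\epsilon$, and put $\eta=2\epsilon\sqrt{\Lambda(\kappa)}/\lambda$. There is an orthogonal matrix $Q$ such that:*

*(i) $\|\tilde B_k-B_kQ\|\le5\eta\|\Gamma\|^{1/2}$ for all $k$.*

*(ii) If $x_t=\tilde B(L)u_t+\xi_t$ fulfills Assumption 1, and $G$ is the filter that Proposition 2 associates with $B$, then for every real unit vector $y$,*
$$\mathrm E\big(y'G(L)x_t-y'Qu_t\big)^2\le25\eta^2+4\Lambda(\kappa)/\lambda.$$

PROOF. On the circle, set $\Xi=\tilde B\tilde B^*-BB^*$, $U=B^\dagger\tilde B$ and $\Delta=\tilde B-BU$. Direct multiplication gives
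$$\Delta=\Pi\,\Xi\,\tilde B^{\dagger*},\qquad UU^*-I=B^\dagger\Xi B^{\dagger*},\qquad U-(\tilde B^\dagger B)^*=B^\dagger\Xi\tilde B^{\dagger*}.$$
The first matrix has norm at most $\epsilon/\sqrt\lambda$, and the other two at most $\epsilon/\lambda\le\eta$.

Since $G\tilde B=U+G\Delta$, the function $U$ is uniformly within $\eta$ of $G\tilde B$, which has no negative Fourier coefficients. Exchanging the two models, $\tilde B^\dagger B$ is within $\eta$ of $\tilde GB$. Hence $U$ is within $2\eta$ of $(\tilde GB)^*$, which has no positive Fourier coefficients. Writing $U_0$ for the real matrix $\int U$, we obtain, for unit $y$,
$$\|(U-U_0)y\|_2^2\le5\eta^2,\qquad \|y'(U-U_0)\|_2^2\le5\eta^2.$$
Moreover $\|y'U\|_2$ is within $\eta$ of one. The singular values of $U_0$ are therefore within $(1+\sqrt5)\eta$ of one. Let $Q$ be an orthogonal polar factor of $U_0$. As $5+(1+\sqrt5)^2<16$,
$$\|(U-Q)y\|_2\le4\eta,\qquad \|y'(U-Q)\|_2\le4\eta.$$

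Now $\tilde B_k-B_kQ=\int\bar z^k\,[B(U-Q)+\Delta]$. By the Cauchy-Schwarz inequality its norm is at most $4\eta\|\Gamma\|^{1/2}+\epsilon/\sqrt\lambda$. Since $\|\Gamma\|\ge\|B_0\|^2\ge\lambda$, (i) follows. For (ii), use $\|y'(G\tilde B-Q)\|_2\le5\eta$ and the orthogonality of $u$ and $\xi$. □

Two models of $\mathcal M(\lambda,\kappa)$ with the same $q$ and the same spectral density satisfy the hypothesis with $\epsilon=1$. So, for $\lambda\ge1$, the order of Proposition 4 is attained, up to a rotation of the shocks, from the spectral density of $x_t$ and the values of $q,\lambda,\kappa$ alone. Likewise, the impulse responses are determined up to a relative error $10\sqrt{\Lambda(\kappa)}/\lambda$. This threshold for $\lambda$ is sharp up to a factor of order $\kappa$.

**Proposition 6** *There are absolute constants $c$ and $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ and $0<\lambda\le c\sqrt{\Lambda(\kappa)}/\kappa$, then $\mathcal M(\lambda,\kappa)$ contains two Gaussian models, with polynomial loadings $B$ and $\tilde B$ and the same number $q\le\kappa^2$ of shocks, such that:*

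*(i) the process $\{x_t,\ t\in\mathbb Z\}$ has the same law in both;*

*(ii) $\|\tilde B_0-B_0Q\|\ge0.3\,\|\Gamma\|^{1/2}$ for every $q\times q$ matrix $Q$.*

*The number of series can be any multiple of $q+1$.*

See Appendix C for the proof.

Both representations are fundamental with margin $\sqrt\lambda$. Yet a group of series has no impact response to any shock in the first model, while at least half of its common variance arrives on impact in the second. No rotation of the shocks reconciles the two.

## 4 Blockwise filters in the simulation design

### 4.1 The variance of the filtered noise

In this section $\xi_t$ is orthonormal white noise. Consider one block of $q+k$ series, $k\ge1$. Its transfer function $B$ is rational with no poles in the closed disc, and $R=B(0)$ has rank $q$. A *block filter* is a square matrix $A$ with entries in $H^2$ and real coefficients, such that $A(0)=I$ and $AB=R$. Its order may be infinite. Define
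$$\Omega=\mathrm{var}\big(A(L)\xi_t\big)=\int AA^*,\qquad h(z)=\frac{\det B(z)^*B(z)}{\det R'R}.$$
Part (i) below is an analogue of the sensitivity integral of Bode (1945).

**Proposition 7** *(i) Every block filter satisfies $\log\|\Omega\|\ge k^{-1}\int\log h$.*

*(ii) Let $k=1$ and $b_{if}=c_{if}/d_{if}$, with degrees at most $s_1$ and $s_2$ and $d_{if}(0)=1$. Suppose that $A$ is the unique block filter of degree at most $S$, as in Assumption 5 of FHLZ. Let $\nu$ be a unit vector with $\nu'R=0$, and $D=\prod_{i,f}d_{if}$. Then, for every $|z_0|=1$,*
$$\nu'\Omega\nu=\int|D|^2h\ \ge\ \frac{|D(z_0)|^2h(z_0)}{S+1}.\tag{4.1}$$

PROOF. Let the columns of $N$ be an orthonormal basis of the orthogonal complement of the range of $R$, and put $W=N'A$. Almost everywhere on the circle, $A$ maps the range of $B$ onto that of $R$ with squared determinant $1/h$, and $WB=0$. In orthonormal bases adapted to these two subspaces $A$ is block-triangular, so that
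$$|\det A|^2=\det(WW^*)/h.$$
The function $\det A$ belongs to the Hardy space of exponent $2/(q+k)$ and equals one at the origin. Hence $\int\log|\det A|\ge0$. By concavity of $\log\det$,
$$k\log\|\Omega\|\ge\log\det\int WW^*\ge\int\log\det WW^*\ge\int\log h.$$

For (ii), let $\mu$ be the row with entries $(-1)^iD\det B_{-i}$, where $B_{-i}$ omits row $i$. Each entry is a sum of products of $q$ numerators and $q^2$ denominators, and so is a polynomial of degree at most $S$. We have $\mu B=0$ and, by the Cauchy-Binet formula, $|\mu|^2=|D|^2\det B^*B$.

Choose the sign of $\nu$ so that $\nu'=\mu(0)/|\mu(0)|$. The row $\delta=\nu'A-\mu/|\mu(0)|$ has degree at most $S$, vanishes at the origin and annihilates $B$. Then $A+\nu\delta$ is also a block filter of degree at most $S$, and uniqueness forces $\delta=0$. Thus $|\nu'A|^2=|D|^2h$. The inequality in (4.1) is the Cauchy-Schwarz inequality for the $S+1$ coefficients of $\nu'A$. □

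The product $D$ has $q(q+1)$ factors. This explains the quadratic exponent below.

### 4.2 Results for Model I

Extend Model I of FHLZ to $q$ shocks:
$$x_{it}=\sum_{f=1}^qa_{if}(1-\alpha_{if}L)^{-1}u_{ft}+\xi_{it}.\tag{4.2}$$
The $a_{if}$ are uniform on $[-1,1]$, the $\alpha_{if}$ are uniform on $[-0.8,0.8]$, and all are independent. Probabilities below refer to these coefficients, and covariances are conditional on them. Put $s(z)=\mathrm E|1-\alpha z|^{-2}$ and
$$\gamma_1=\mathrm E\log(1+\alpha^2)=0.1815\ldots,\qquad \gamma_2=\int\log s.$$
Strict concavity of the logarithm and $\int\log|1-\alpha z|=0$ imply $\gamma_2>0$.

By the genericity result of Forni *et al.* (2015), recalled in Section 2.2 of FHLZ, each block of $q+1$ series almost surely has a unique block filter of degree at most $S=q^2$.

Split the panel into consecutive blocks of equal size, apply a block filter to each, and call the result $Z_t$. Let $\hat v_t$ consist of the first $q$ standardized population principal components of $Z_t$. With the filters (1.2), this is the FHLZ estimator of the shocks without sampling error.

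**Proposition 8** *Consider model (4.2), and fix $\epsilon>0$.*

*(i) If $n\ge Cq$, then with probability at least $1-Ce^{-cn}$ the model belongs to $\mathcal M(n/100,C)$, and hence $\mathcal R\le C/n$.*

*(ii) Use blocks of size $q+1$ and the filters (1.2). If $q\to\infty$ and*
$$2q(q+1)\le n\le e^{(\gamma_1-\epsilon)q^2},$$
*then $\|\mathrm{cov}(\hat v_t,u_t)\|\to0$ in probability.*

*(iii) The same conclusion holds for blocks of size $q+k$, $1\le k\le q$, and any choice of block filters of any order, provided that*
$$2q(q+k)\le n\le q^{-1}e^{(\gamma_2-\epsilon)q/k}.$$

See Appendix D for the proof.

The failure comes from typical blocks, not from a few nearly singular ones. The proof uses only the first $2q$ blocks and the bound $|a_{if}|\le1$, so it also applies when those blocks are repeated periodically. By (iii), longer autoregressions do not remove the exponential requirement. If there are at least $2q$ blocks and $n$ is polynomial in $q$, the method can succeed only when $k$ is at least of order $q/\log q$.

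## 5 Conclusions

For large $\kappa$, the class $\mathcal M(\lambda,\kappa)$ has three distinct scales. Two-sided recovery of the shocks with known loadings needs only $\lambda\gg1$. Approximate identification of the impulse responses needs $\log\lambda\approx\kappa^2/2$. Real-time recovery needs $\log\lambda\approx\kappa^2$, even with known parameters. Hence the determinant condition of FHLZ cannot be traded for the zero-free margin (2.1) at a cost polynomial in $q$ and $\kappa$. In their simulation design, by contrast, the exponential cost is due to the method and not to one-sidedness.

The upper bounds are population statements, and we have not determined the optimal dependence on the sample length. Proposition 8 concerns one partition and ordinary principal components. It does not cover weighted components or averages over partitions.

## Appendix

## A Proof of Proposition 2

Rescale so that $\lambda=1$. We may assume that $B$ is holomorphic and of full rank in a neighborhood of the closed disc. Indeed $B(rz)$, $r<1$, also satisfies (2.1), and uniformly bounded left inverses have a limit along a sequence $r\uparrow1$ by Montel's theorem. Let $\partial$ and $\bar\partial$ be the derivatives in $z$ and $\bar z$.

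**Lemma 1** *If $\phi$ is a holomorphic column vector, then $e^{\kappa^2|z|^2}|\Pi(z)\phi(z)|^2$ is subharmonic in the disc.*

PROOF. Fix $z_0$ and put $\rho=|\Pi\phi|^2$. Subtracting $B(z)\big(y_0+(z-z_0)y_1\big)$ from $\phi$ leaves $\rho$ unchanged. We can choose $y_0$ and $y_1$ so that $\phi(z_0)$ and $\dot\phi(z_0)$ become orthogonal to the range of $B(z_0)$. Then
$$B(z)^*\phi(z)=\overline{(z-z_0)}\,\dot B(z_0)^*\phi(z_0)+O(|z-z_0|^2).$$
Since $\rho=|\phi|^2-|(B^*B)^{-1/2}B^*\phi|^2$, at $z_0$ we have $\rho=|\phi|^2$, $\partial\rho=\phi^*\dot\phi$ and
$$\partial\bar\partial\rho=|\dot\phi|^2-|(B^*B)^{-1/2}\dot B^*\phi|^2\ge|\dot\phi|^2-\kappa^2|\phi|^2.$$
Therefore, at $z_0$,
$$e^{-\kappa^2|z|^2}\partial\bar\partial\big(e^{\kappa^2|z|^2}\rho\big)=\partial\bar\partial\rho+2\kappa^2\mathrm{Re}(z\,\partial\rho)+(\kappa^2+\kappa^4|z|^2)\rho\ \ge\ |\dot\phi+\kappa^2\bar z\phi|^2\ge0.\qquad□$$

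**Lemma 2** *For every $q$-dimensional row $f$ in $H^2$ there is an $n$-dimensional row $g$ in $H^2$ with $gB=f$ and $\|g\|_2^2\le4\Lambda(\kappa)\|f\|_2^2$.*

PROOF. By weak compactness it suffices to treat polynomial $f$. Differentiation gives $\bar\partial B^\dagger=(B^*B)^{-1}\dot B^*\Pi$. For a polynomial column $\phi$, Stokes' formula yields
$$\mathcal L(\phi):=\int zfB^\dagger\phi=\frac1\pi\iint_{|z|<1}f(B^*B)^{-1}\dot B^*\,\Pi\phi\ dx\,dy.$$
On the circle of radius $r$, the mean of $|f|^2$ is at most $\|f\|_2^2$. By Lemma 1, the mean of $|\Pi\phi|^2$ on that circle is at most $e^{\kappa^2(1-r^2)}\|\Pi\phi\|_2^2$. Consequently
$$|\mathcal L(\phi)|\le K\|f\|_2\|\Pi\phi\|_2,\qquad K=\kappa\int_0^1e^{\kappa^2(1-r^2)/2}\,2r\,dr=\frac2\kappa\big(e^{\kappa^2/2}-1\big).$$

By the Riesz representation theorem, there is a row $\psi$ in $L^2$ with $\|\psi\|_2\le K\|f\|_2$ and $\mathcal L(\phi)=\int z\psi\Pi\phi$ for all polynomial $\phi$. Set $g=fB^\dagger-\psi\Pi$. Then $\int zg\phi=0$ for all such $\phi$, so that $g$ is in $H^2$. Also $gB=f$.

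Because $B^\dagger\Pi=0$, the two terms of $g$ are orthogonal, whence $\|g\|_2^2\le(1+K^2)\|f\|_2^2$. Lastly,
$$4\Lambda(\kappa)-K^2=8\big(e^{\kappa^2/2}-1\big)/\kappa^2\ge4.\qquad□$$

We now use the Toeplitz corona theorem (Sz.-Nagy and Foiaş, 1976) in the following form. Let $B$ be a bounded holomorphic matrix function on the disc. If $gB=f$ has a solution in $H^2$ with $\|g\|_2\le M\|f\|_2$ for every row $f$ in $H^2$, then $B$ has a holomorphic left inverse $G$ with $\|G\|_\infty\le M$.

Lemma 2 provides $M^2=4\Lambda(\kappa)$. Replacing $G(z)$ by $\frac12\big(G(z)+\overline{G(\bar z)}\big)$ makes the coefficients real. □

## B Proof of Proposition 3(iii)

For any $q+1$ series with loadings of degree one, the stacked vector $(\chi_{t-1},\dots,\chi_{t-q})$ equals $\mathcal T$ times the stacked vector $(u_{t-1},\dots,u_{t-q-1})$, where $\mathcal T$ is square of order $q(q+1)$.

Suppose that $\mathcal T$ is invertible and the impact matrix has rank $q$. Then $u_{t-1}$ is a linear function of those $q$ lags of $\chi$, which are linearly independent. Thus Assumption 5 of FHLZ holds for these series, with $S=q$. The matrix in their Assumption 7 is $\mathcal T\mathcal T'$.

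Both conditions hold for $F$. Its impact matrix satisfies $F(0)'F(0)=\mathrm{diag}(1,\dots,q)$. A left null vector of $\mathcal T$ is a polynomial row $\mu$ of degree less than $q$ with $\mu F=0$. This equation gives $\mu_j=(\kappa z)^j\mu_0/\sqrt{j!}$, and the degree bound at $j=q$ forces $\mu=0$. Hence the two conditions fail only on a proper algebraic subset of the coefficients.

Take infinitely many copies of $aF$. Add to the two coefficient matrices of copy $\ell$ independent random matrices, having densities and norms at most $\epsilon2^{-\ell-1}$. Almost surely, all the countably many sets of $q+1$ series satisfy both conditions. Fix such a realization. Assumption 5 holds, and so does Assumption 7, since the blocks converge to $aF$.

Next, $n^{-1}B^*B\to a^2F^*F/(q+1)$ uniformly on the closed disc. On the circle, $F^*F$ is unitarily equivalent to $F(1)'F(1)$. This matrix is positive definite and tridiagonal with nonzero off-diagonal entries, so its eigenvalues are simple. The eigenvalues of $F(0)'F(0)$ are also positive and simple. Assumptions 3 and 6 follow, and Assumptions 1, 2, 4 and 8 are immediate.

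Finally, in these Gaussian models the least real-time error for $u_{1t}$ is the minimum of $\|e_1'-gB\|_2^2+\|g\|_2^2$ over rows $g$ in $H^2$. Changing $B$ by at most $\epsilon$ changes the square root of this expression by at most $\epsilon\|g\|_2$, and hence by a factor at most $1+\epsilon$. The proof of (ii) bounds precisely this error. □

## C Proof of Proposition 6

We add one series and one shock to the chain, in such a way that the new series and series $0$ are almost exchangeable.

Let $\tau$ be large and $r=\lfloor\tau^2\rfloor$. Take $F$, $J$, $\omega$ and $v$ from Section 3.2, with $(r,\tau)$ in place of $(q,\kappa)$. The central limit theorem for the Poisson law gives $\Lambda_r(\tau)/\Lambda(\tau)\to1/2$. Substitution in $Jv=\omega/\Lambda_r$ shows that
$$v_j=\frac{\sqrt{(j-1)!}}{\tau^{j-1}}\cdot\frac{\omega_j^2+\dots+\omega_r^2}{\Lambda_r}.$$
Since $\tau^2\ge j$ for $j\le r$,
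$$\sum_{j=2}^rj^2v_j^2\le\tau^{-2}\sum_{j\ge2}\frac{j^2(j-1)!}{j^{j-2}}\le C\tau^{-2}.$$
Put $p=e_1-v/|v|^2$. Then
$$|p|^2=p_1=1-|v|^{-2},\qquad \sum_{j=1}^rj^2p_j^2\le C\tau^{-2}.\tag{C.1}$$

Let $H$ be the $(r+2)\times(r+1)$ matrix obtained by appending to $(0\ \ F)$ the row
$$f_\star(z)=-\tau\big(|v|^{-1},\ p_1z,\ p_2z^2,\dots,\ p_rz^r\big).$$
Row $0$ of $H$ is $f_0(z)=-\tau(0,z,0,\dots,0)$. Let $\tilde H$ be $H$ with these two rows exchanged.

*Membership in the class.* By (C.1), $\|\dot H\|^2\le\tau^2+C$ on the disc. Suppose that $H(z)$ maps the vector $(y_0,y)$ to a unit vector. Then $|y|\le1$ by (3.3), and the last row gives $\tau|y_0|/|v|\le1+\tau|p|\le C$. The same argument shows that $H(z)$ is injective. Thus, for an absolute $C_1\ge1$,
$$\|\dot H\|^2\le\tau^2+C_1,\qquad H^*H\ge(1+C_1\tau^{-2})^{-1}I.$$
Choose $\tau^2=\kappa^2-3C_1$, with $\kappa_0$ so large that $\tau^2\ge C_1$. Let $B$ and $\tilde B$ stack $m$ copies of $aH$ and $a\tilde H$, where $ma^2=\lambda(1+C_1\tau^{-2})\le2\lambda$. Both satisfy (2.1), and $q=r+1\le\kappa^2$.

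*Observational equivalence.* On the circle, $|f_0|^2=|f_\star|^2=\tau^2$ by (C.1), and $f_0f_\star^*=\tau^2p_1$ is real. For $1\le j\le r$, the products of row $j$ with $f_0^*$ and $f_\star^*$ are
$$-\tau\bar z^j(Je_1)_j\qquad\text{and}\qquad-\tau\bar z^j(Jp)_j.$$
These are the only entries of $HH^*$, with their conjugates, that the exchange affects. Therefore, by (3.5),
$$\|\tilde H\tilde H^*-HH^*\|=\sqrt2\,\tau\,\frac{|Jv|}{|v|^2}\le\frac{\sqrt2\,\tau}{\sqrt{\Lambda_r(\tau)}}\le\frac{C\kappa}{\sqrt{\Lambda(\kappa)}}.$$
It follows that $\Xi=\tilde B\tilde B^*-BB^*$ has norm at most $2C\lambda\kappa/\sqrt{\Lambda(\kappa)}$, which is at most one if $c$ is small.

Give the first model the idiosyncratic spectral density $(I+\Xi)/2$, and the second $(I-\Xi)/2$. Both lie between $0$ and $I$ and have real Fourier coefficients. The spectral densities of $x_t$ coincide, and so do the Gaussian laws.

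*Impact responses.* In each block, row $0$ of $B_0Q$ vanishes, while row $0$ of $\tilde B_0$ is the same vector of norm $a\tau/|v|\ge a\tau/\sqrt2$. Hence $\|\tilde B_0-B_0Q\|^2\ge ma^2\tau^2/2$. On the other hand,
$$\|\Gamma\|\le ma^2\|H\|_\infty^2\le ma^2\big((\sqrt r+\tau)^2+\tau^2\big)\le5ma^2\tau^2.$$
As $10^{-1/2}>0.3$, the proof is complete. □

## D Proof of Proposition 8

For $|z|\le1$, the entries of $B(z)$ are independent, centered and bounded by $5$, with $\mathrm E|b_{if}(z)|^2=s(z)/3\ge1/10$.

**Lemma 3** *For a block of $q+k$ series, $1\le k\le q$, and uniformly in $|z|\le1$,*
$$\mathrm E\,|\log h(z)-q\log s(z)|\le C\sqrt q\,\log(2q).$$

PROOF. Write $\det B(z)^*B(z)=\prod_{j=1}^q|P_jX_j|^2$. Here $X_j$ is column $j$, and $P_j$ projects on the orthogonal complement of the preceding columns. Almost surely $P_j$ has rank $d=q+k-j+1$. Given $P_j$, the variable
$$Y=\frac{3|P_jX_j|^2}{d\,s(z)}$$
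has mean one and variance at most $C\,\mathrm{tr}(P_j^2)/d^2=C/d$.

Some coordinate vector satisfies $|P_je_i|^2\ge1/(2q)$. Given everything except $a_{ij}$, the vector $P_jX_j$ is affine in $a_{ij}$, with slope of norm at least $c/\sqrt q$. Hence $\mathrm P(Y\le t)\le Cq\sqrt t$. This implies $\mathrm E[(\log Y)^2;\,Y<1]\le C\log^2(2q)$.

Use $|\log Y|\le2|Y-1|$ when $Y\ge1/2$. On the complement, use the Cauchy-Schwarz inequality and $\mathrm P(Y<1/2)\le C/d$. We obtain
$$\mathrm E|\log Y|\le Cd^{-1/2}\log(2q).$$
Sum over $j$ and subtract the same expansion at $z=0$, where $s(0)=1$. The terms $\log(d/3)$ cancel. □

*Statements (ii) and (iii).* Apply (4.1) at $z_0=\imath$. By the law of large numbers,
$$\log|D(\imath)|^2=\sum_{i,f}\log(1+\alpha_{if}^2)=(\gamma_1+o_{\rm P}(1))q^2,$$
while $\log h(\imath)=O_{\rm P}(q)$ by Lemma 3. So, in case (ii), a given block satisfies $\|\Omega\|\ge M:=e^{(\gamma_1-\epsilon/2)q^2}$ with probability tending to one.

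In case (iii), Lemma 3 gives $\int\log h=(\gamma_2+o_{\rm P}(1))q$, uniformly in $k$. By Proposition 7(i), the same statement holds with $M:=e^{(\gamma_2-\epsilon/2)q/k}$, simultaneously for all block filters.

By Markov's inequality, with probability tending to one at least $q$ of the first $2q$ blocks satisfy $\|\Omega^\ell\|\ge M$. Let $R$ now denote the $n\times q$ impact matrix. Then
$$\mathrm{var}(Z_t)=RR'+\mathrm{diag}(\Omega^1,\Omega^2,\dots),$$
so that the first $q$ eigenvalues of this matrix are at least $M$. Since $\mathrm{cov}(Z_t,u_t)=R$,
$$\|\mathrm{cov}(\hat v_t,u_t)\|^2\le\|R\|^2/M\le nq/M.$$
In case (ii) this is at most $qe^{-\epsilon q^2/2}$. In case (iii) it is at most $e^{-\epsilon q/(2k)}$, and the two inequalities on $n$ force $q/k\to\infty$.

*Statement (i).* An $n\times q$ matrix with independent centered entries bounded by $b$ has norm at most $Cb(\sqrt n+\sqrt q+t)$, except with probability $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Apply this to $B_j=(a_{if}\alpha_{if}^j)$, $j\ge1$, with $b=0.8^j$ and $t=j\sqrt n$. Except with probability $4e^{-n}$,
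$$\|\dot B\|_\infty\le\sum_{j\ge1}j\|B_j\|\le C_2\sqrt n.$$

For fixed $z$ and a unit vector $y\in\mathbb C^q$, the squared moduli of the coordinates of $B(z)y$ are independent, with mean $s(z)/3$ and uniformly bounded subexponential norms. Bernstein's inequality and a $1/4$-net of the unit sphere give
$$\big\|n^{-1}B(z)^*B(z)-\tfrac13s(z)I\big\|\le1/20,$$
except with probability $2\cdot9^{2q}e^{-cn}$. The least singular value of $B(z)$ is then at least $\sqrt{n/20}$.

Take a union bound over a fixed $1/(10C_2)$-net of the disc and use the bound on $\dot B$. For $n\ge Cq$, with the stated probability, the least singular value is at least $\sqrt n/10$ on the whole disc. Thus (2.1) holds with $\lambda=n/100$ and $\kappa=10C_2$, and Proposition 4 gives $\mathcal R\le C/n$. □
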